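# Uniform Exact and Robust Recovery of Nonlocally Low-Rank Images in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch-based denoisers rest on the prior that the patches of an image fall into a few groups of low rank. The compressed sensing guarantees for Plug-and-Play (PnP) with a linear denoiser assume that the denoiser, and hence the grouping, is given independently of the sensing matrix. We show that the patch structure need not be given.

We consider periodic $n$-pixel images on a $d$-dimensional grid of dyadic side. At every dyadic scale, each patch must be a crop of an array lying in one of $\kappa$ unknown subspaces of dimension at most $r$. For fixed $d$ and $r$, we construct a deterministic decoder and a random matrix $A$ with $O(\kappa\log^{r+d+17}n)$ rows, normalized so that $\mathbb E\|Ax\|^2=\|x\|^2$. The rows are Gaussian, Rademacher or randomized Fourier rows multiplied by random multiscale masks. With high probability, simultaneously for every such image $\xi$ and every data vector $b$, the error after $R$ rounds is
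$$O(\log^{7/2}n)\,\big(\|b-A\xi\|+2^{-R}\|b\|\big).$$
Each round takes polynomially many arithmetic operations. The image and the noise may both depend on $A$, and $\kappa$ measurements may also be corrupted arbitrarily. The model covers Lempel–Ziv compressible signals, piecewise sinusoids, piecewise polynomials of bounded degree, and images that are sparse in an unknown wavelet basis of bounded filter length.

## 1. Introduction

In compressed sensing, an image $\xi\in\mathbb R^n$ has to be reconstructed from $m\ll n$ measurements
$$b=A\xi+\eta .$$
PnP methods [2] supply the missing information through a denoiser. A symmetric linear denoiser $W$ with eigenvalues in $[0,1]$ is the proximal map of a convex function $\Phi_W$ that is finite exactly on the range $\mathcal R(W)$ [3]. This leads to the program
$$\text{minimize }\ \Phi_W(x)\quad\text{subject to }\ \|Ax-b\|\le\delta. \tag{$P_\delta$}$$
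Gavaskar, Athalye and Chaudhury [1] showed that $\operatorname{rank}(W)$ then takes the place of sparsity. A special case of their result is as follows.

**Theorem 1.1 ([1]).** *Let $A$ have i.i.d. Gaussian or Rademacher entries of variance $1/m$, and let $W$ and $\xi$ be independent of $A$. If $m\ge C(\operatorname{rank}W+\log(4/\beta))$, then with probability at least $1-\beta$, any solution $x^*$ of $(P_\delta)$ satisfies*
$$\|x^*-\xi\|\le5\operatorname{dist}(\xi,\mathcal R(W))+2(\delta+\|\eta\|).$$

The intended denoisers, such as nonlocal means [4] and Gaussian mixture filters [3], are built from a guide image that tells them which patches belong together. Nonlocal low-rank methods [5] need the same information. In practice it has to be extracted from $b$. Theorem 1.1 does not say that this is possible, and it does not cover a denoiser obtained in this way [1, Sec. 5.3]. By contrast, the classical theorem of Candès, Romberg and Tao [6] needs no knowledge of the support, has an efficient decoder, and holds for all sparse signals and all noise vectors at once.

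We ask whether the patch prior has a theory of the same strength.

(i) **Exact recovery.** Can one matrix and one efficient decoder recover *every* image whose patches form a few low-rank groups, when neither the groups nor their subspaces are known?

(ii) **Robust recovery.** Can the error be bounded by the noise for *every* noise vector, including one chosen after seeing $A$?

We answer both questions affirmatively for a multiscale form of the prior with bounded group rank, using masked measurements. The number of measurements is optimal up to logarithmic factors. The decoder is new; we make no claim about PnP-ISTA or PnP-ADMM.

The main obstacle is that everything the decoder learns depends on $A$. We therefore build $A$ from many small independent blocks, called tests. A test votes for a patch dictionary if pasting a single patch from it substantially improves the fit to that test's data. The masks make the probability of a vote nearly proportional to the error that the dictionary could remove from the whole image. Learning a dictionary then becomes a maximum coverage problem, which we solve greedily from fine to coarse scales. All objects built along the way have short descriptions, so one uniform law of large numbers covers every run of the decoder.

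Section 2 states the results and Section 3 proves them. Section 4 discusses related work and limitations. Standard tools are collected in the Appendix.

## 2. Exact and Robust Recovery

Fix integers $d,r\ge1$. Constants $C$, $c$ and those in $O(\cdot)$ depend only on $d$ and $r$, unless stated otherwise. Let $N=2^J\ge2$, $n=N^d$, $L=\log_2n$ and $1\le\kappa\le n$.

An image is a real function on $\Omega=\{0,\dots,N-1\}^d$, extended periodically. Its *$\ell$-patch* at $i$ is the array $P_i^\ell x=(x_{i+v})_{v\in\{0,\dots,\ell-1\}^d}$. An array of side $2\ell$ has $(\ell+1)^d$ subarrays of side $\ell$, which we call its *crops*.

**Definition 2.1.** An *$\ell$-dictionary* $\mathcal D$ is a nonempty finite family of subspaces of arrays of side $2\ell$. Let $\mathcal P(\mathcal D)$ be the set of all crops of all arrays in these subspaces. An image $\xi$ belongs to $\mathcal S_{\kappa,r}$ if, for every $\ell=1,2,4,\dots$, all its $\ell$-patches lie in $\mathcal P(\mathcal D)$ for some $\ell$-dictionary with at most $\kappa$ subspaces, each of dimension at most $r$.

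The condition is automatic for $\ell\ge N$. As in image epitomes [7], cropping lets one subspace describe the translates of a feature. No incoherence, separation or conditioning is required of the subspaces.

**Proposition 2.2.**

(a) *Every $s$-sparse image lies in $\mathcal S_{s,1}$.*

(b) *Let $d=1$. Suppose $\xi$ splits into $s$ phrases, each a single sample or a scalar multiple of a segment that starts earlier. Then $\xi\in\mathcal S_{s,1}$.*

(c) *Let $d=1$. Suppose $\xi$ splits into $s$ intervals, on each of which it obeys some constant-coefficient linear recurrence of order $r$. Then $\xi\in\mathcal S_{2s,r}$.*

(d) *An image that is $s$-sparse in a periodized dyadic wavelet basis lies in $\mathcal S_{C's,C'}$, where $C'$ depends only on $d$ and the filter length.*

Part (b) includes Lempel–Ziv parsings, and allows repeated pulses to have arbitrary amplitudes. Part (c) includes piecewise polynomials and piecewise sums of damped sinusoids with arbitrary frequencies. By part (a), at least $\kappa$ measurements are necessary for $\mathcal S_{\kappa,r}$.

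We next define the sensing matrix. For a small constant $c$ and large constants $C$, put
$$\epsilon=c/L,\quad Q=n/\epsilon^2,\quad \omega=1+\ln Q,\quad m_0=\lceil CL^8\rceil,\quad q=\lceil C\kappa L^{r+d+8}\rceil .$$
A *test at scale $\ell$* is a matrix $A_t=G_tM_t$, generated by three independent choices.

1. Partition the torus into cubes of side $\ell$, called *cells*, using a uniformly random translate of the standard grid.
2. Give each cell $B$ the gain $w_B=\min(1/u_B,Q)$, where the $u_B$ are independent and uniform on $(0,1)$. The diagonal mask $M_t$ multiplies $B$ by $\sqrt{w_B}$.
3. Let $G_t$ be an $m_0\times n$ Gaussian or Rademacher matrix with entries of variance $1/m_0$. Alternatively, let $G_t=m_0^{-1/2}SFD$, where $D$ is a diagonal matrix of random signs, $F$ is the unnormalized Fourier or Hadamard matrix, and $S$ samples $m_0$ rows independently and uniformly. A complex row counts as two real rows.

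Take $q$ independent tests at each scale $2,4,\dots,N$, stack them, and divide by $\sqrt{Jq\omega}$. This is $A$. It has $m\le C\kappa L^{r+d+17}$ rows. Since $\mathbb Ew_B=\omega$, we have $\mathbb E\|Ax\|^2=\|x\|^2$.

Write $\|\eta\|_{-\kappa}$ for the Euclidean norm of $\eta$ after its $\kappa$ largest entries in magnitude have been deleted.

**Theorem 2.3.** *There is a deterministic decoder that, given $\kappa$, $r$, the tests, $b$ and an integer $R\ge1$, computes an image $\hat x_R$ in $Rn^{C}$ real arithmetic operations. With probability at least $1-n^{-\kappa}$ over the tests,*
$$\|\hat x_R-\xi\|\le\Lambda\big(\|b-A\xi\|_{-\kappa}+2^{-R}\|b\|\big),\qquad \Lambda=CL^{7/2}, \tag{1}$$
*simultaneously for all $\xi\in\mathcal S_{\kappa,r}$, all $b\in\mathbb R^m$ and all $R$.*

Comparisons and square roots count as arithmetic operations. The decoder is not told the noise level.

**Corollary 2.4.** *On the event in Theorem 2.3, the following hold.*

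(a) *If $\xi\in\mathcal S_{\kappa,r}$ and $b$ differs from $A\xi$ in at most $\kappa$ entries, then $\hat x_R\to\xi$ geometrically. If $\xi$ is also integer valued, rounding $\hat x_R$ gives $\xi$ once $2^R>2\Lambda\|b\|$.*

(b) *For every $\xi\in\mathbb R^n$, $b=A\xi+\eta$ and $\xi^\circ\in\mathcal S_{\kappa,r}$,*
$$\|\hat x_R-\xi\|\le\|\xi-\xi^\circ\|+\Lambda\big(\|A(\xi-\xi^\circ)\|+\|\eta\|+2^{-R}\|b\|\big).$$

(c) *Let $W$ depend on $A$ and $b=A\xi+\eta$ in any way. If $\xi\in\mathcal R(W)\subseteq\mathcal S_{\kappa,r}$, then every solution of $(P_\delta)$ in $\mathcal R(W)$ is within $\Lambda(\delta+\|\eta\|)$ of $\xi$.*

If $\xi$ and $\xi^\circ$ are independent of $A$, Markov's inequality gives $\|A(\xi-\xi^\circ)\|\le\beta^{-1/2}\|\xi-\xi^\circ\|$ with probability at least $1-\beta$. Part (b) then has the form of Theorem 1.1, with the known subspace $\mathcal R(W)$ replaced by the whole class $\mathcal S_{\kappa,r}$.

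## 3. Proofs of Main Results

We take $c$ small enough that $\epsilon\le1/10$, and put
$$k_0=\lceil\kappa(5/\epsilon)^d(3/\epsilon)^r\rceil,\qquad k=\lceil2k_0\ln(1/\epsilon)\rceil\le C\kappa L^{r+d+1}.$$

### 3.1. Dictionaries from an inexact guide

We first align the patches into groups of rank at most $r$.

**Lemma 3.1.** *Let $\xi\in\mathcal S_{\kappa,r}$, let $\ell\le N$ be dyadic, and let $1\le g\le\ell$ be an integer. There are offsets $o(i)\in\{0,\dots,g-1\}^d$ and a partition of $\Omega$ into at most $\kappa(5\ell/g)^d$ groups such that, in each group, the windows*
$$Y_i=P^{\ell+g-1}_{i-o(i)}\xi$$
*span a space of dimension at most $r$.*

*Proof.* The $4\ell$-patch of $\xi$ at $i-\ell\mathbf 1$ is the crop, at some offset $v\in\{0,\dots,4\ell\}^d$, of an array in one of $\kappa$ subspaces $V$. Set $o(i)=v\bmod g$, and group the positions by the pair $(V,v-o(i))$. The window $Y_i$ lies inside this $4\ell$-patch. It is the subarray at offset $v-o(i)+\ell\mathbf 1$ of an element of $V$. Hence the windows of a group lie in one linear image of $V$. ∎

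The next lemma says that any approximation of $\xi$ contains a small dictionary that is almost as accurate as the approximation itself. The factor has to be close to one, because it is paid at every scale.

**Lemma 3.2.** *Let $\xi\in\mathcal S_{\kappa,r}$, let $y$ be any image, and let $\ell\le N$ be dyadic. There is an $\ell$-dictionary $\mathcal D^*$ with at most $k_0$ subspaces, each spanned by at most $r+1$ of the $2\ell$-patches of $y$, such that*
$$\Big(\ell^{-d}\sum_{i\in\Omega}\operatorname{dist}^2\big(P_i^\ell\xi,\mathcal P(\mathcal D^*)\big)\Big)^{1/2}\le(1+C\epsilon)\|y-\xi\|.$$

*Proof.* Apply Lemma 3.1 with $g=\lceil\epsilon\ell\rceil$. Let $Y_i+E_i$ be the window of $y$ at the location of $Y_i$. This window lies in $i+\{1-g,\dots,\ell+g-2\}^d$, so
$$\sum_i\|E_i\|^2\le(1+2\epsilon)^d\ell^d\|y-\xi\|^2. \tag{2}$$

Fix a group $I$, of rank $r'\le r$, and put $\mathcal E^2=\sum_{i\in I}\|E_i\|^2$. By the singular value decomposition, $Y_i=\Theta\phi_i$ for a linear map $\Theta$ and vectors $\phi_i\in\mathbb R^{r'}$ with $\sum_{i\in I}\phi_i\phi_i^\top=\mathrm{Id}$.

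Apply Lemma A.1 to the $\phi_i$ with $\lambda_i^2=\|E_i\|^2+\mathcal E^2/|I|$, obtaining a basis indexed by $I_0$. Define a linear map $\Psi$ by $\Psi\phi_a=Y_a+E_a$ for $a\in I_0$. Then $\|(\Psi-\Theta)\phi_i\|\le r\lambda_i$, and therefore
$$\|\Psi-\Theta\|_F^2=\sum_{i\in I}\|(\Psi-\Theta)\phi_i\|^2\le2r^2\mathcal E^2 .$$
If $\mathcal E=0$, any basis gives $\Psi=\Theta$, so the same bound holds.

Positions with $\phi_i=0$ have a zero patch and contribute no error. Split the other positions of $I$ into at most $(3/\epsilon)^r$ parts, so that the unit vectors $\phi_i/\|\phi_i\|$ in a part are within $2\epsilon$ of one another. In each part, choose the index $a$ that minimizes $\|E_a\|/\|\phi_a\|$. For $i$ in that part, set
$$t_i=\|\phi_i\|/\|\phi_a\|,\qquad \hat Y_i=t_i(Y_a+E_a)+\Psi(\phi_i-t_i\phi_a).$$
Then $\hat Y_i-Y_i=t_iE_a+(\Psi-\Theta)(\phi_i-t_i\phi_a)$, so
$$\|\hat Y_i-Y_i\|\le\|E_i\|+2\sqrt2\,r\epsilon\,\mathcal E\|\phi_i\|.$$
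Since $\sum_{i\in I}\|\phi_i\|^2\le r$, Minkowski's inequality gives
$$\sum_{i\in I}\|\hat Y_i-Y_i\|^2\le(1+C\epsilon)^2\mathcal E^2,$$
where $\hat Y_i=0$ if $\phi_i=0$.

Each $\hat Y_i$ in a part is a combination of the windows of $y$ indexed by $I_0\cup\{a\}$. Assign to the part the span of the $2\ell$-patches of $y$ with the same corners. The crop at offset $o(i)$ of the corresponding combination is within $\|\hat Y_i-Y_i\|$ of $P_i^\ell\xi$. Summing over the groups and using (2) completes the proof. ∎

### 3.2. Short descriptions

We use a linear version of the collage systems of [9]. Consider arrays on $\{0,\dots,2N-1\}^d$, extended by zero. Images and smaller arrays are stored at the origin.

A *collage* starts with the zero array and the unit impulse. Each instruction appends an array
$$z+\alpha\,\mathbf 1_U\,z'(\cdot-v),$$
where $z,z'$ are earlier arrays, $U\subseteq\{0,\dots,2N-1\}^d$ is a box, $v\in\{-2N,\dots,2N\}^d$ and $\alpha\in\mathbb R$. The *length* is the number of instructions. Collages can be merged, and their lengths then add.

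A collage of length $H$ has at most $(nH)^{CH}$ choices of discrete data. Once these are fixed, every entry of every array is a polynomial of degree at most $H$ in the $H$ coefficients $\alpha$.

Put $\Gamma=2\sqrt n\,(r+1)^{J+1}\le n^C$.

**Lemma 3.3 (compression).** *Given an image $x$ and $\rho\ge0$, one can compute in $n^C$ operations an image $x'$ that has a collage of length at most $h_0=\lceil C\kappa L^2\rceil$. If $\xi\in\mathcal S_{\kappa,r}$ and $\|x-\xi\|\le\rho$, then $\|x'-\xi\|\le\Gamma\rho$. In particular, every $\xi\in\mathcal S_{\kappa,r}$ has a collage of length at most $h_0$.*

*Proof.* Fix a dyadic $\ell\in[2,N]$. Say that an $r$-tuple of $2\ell$-patches of $x$ *serves* $i$ if some combination of them, with coefficients in $[-1,1]$, has a crop within $(r+1)\rho$ of $P_i^\ell x$ in the maximum norm. For each crop offset, this is a linear feasibility problem in $r$ variables.

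Suppose $\xi$ is as stated. Apply Lemma 3.1 with $g=\ell$, and then Lemma A.1 with all $\lambda_i=1$ in each group. Since $\|x-\xi\|_\infty\le\rho$, this shows that $5^d\kappa$ tuples serve all positions. Greedy set cover over the $n^r$ tuples therefore finds a cover of size at most $5^d\kappa(1+\ln n)$. If it fails to do so at some scale, return $x'=0$.

We define approximations $p^\ell_i$ of the patches recursively, starting from $p_i^1=x_i$. At scale $\ell$, divide each selected $2\ell$-patch into $4^d$ patches of side $\ell/2$. Replace these by their approximations and append the resulting array to the collage, at a cost of $O(1)$ instructions. Define $p_i^\ell$ from the new arrays, using the coefficients and the offset that serve $i$.

The largest entrywise error $e_j$ at scale $2^j$ satisfies $e_0=0$ and $e_j\le(r+1)\rho+re_{j-1}$. Thus $e_j\le(r+1)^{j+1}\rho$. Return $x'=p_0^N$. The total length is $O(J\kappa L)$, and $\|x'-\xi\|\le\rho+\sqrt n\,e_J\le\Gamma\rho$. For the last assertion, take $x=\xi$ and $\rho=0$. ∎

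For a sufficiently large $C$, set
$$T=\lceil\log_2(2\Gamma)\rceil,\qquad h_1=\lceil CkL\rceil,\qquad H=2h_0+Th_1\le C\kappa L^{r+d+3}.$$

### 3.3. A uniform property of the tests

Let $b_t$ and $\eta_t$ be the blocks of $\sqrt{Jq\omega}\,b$ and $\sqrt{Jq\omega}\,\eta$, so that $b_t=A_t\xi+\eta_t$. For an image $x$, an $\ell$-dictionary $\mathcal D$ and a test $t$ at scale $\ell$, define
$$\Delta_t=\|b_t-A_tx\|^2-\min_{x'}\|b_t-A_tx'\|^2. \tag{3}$$
Here $x'$ ranges over $x$ and all images obtained from $x$ by overwriting *one* cell of the test with a member of $\mathcal P(\mathcal D)$. The minimum is computed by solving one least squares problem for each cell, subspace and crop offset. Let $\Delta_t^0$ be the same quantity with $b_t$ replaced by $A_t\xi$.

Call an image *short* if it has a collage of length at most $H$. Call $(\xi,x,\mathcal D)$ *short* if $\mathcal D$ has at most $k$ subspaces, each spanned by at most $r+1$ arrays, and one collage of length at most $H$ contains these arrays, $\xi$, $x$ and $\xi-x$.

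**Lemma 3.4.** *With probability at least $1-n^{-\kappa}$, the following property holds.*

**(U)** *At every scale, for all short $v$, all short $(\xi,x,\mathcal D)$ and all $\tau\in\mathbb R$, each of the events*
$$\{\|A_tv\|^2\ge\tau\},\qquad\{\|A_tv\|^2\le\tau\},\qquad\{\Delta_t^0\ge\tau\}$$
*has a frequency among the $q$ tests that is within $\epsilon^2$ of its probability for a fresh test.*

*Proof.* Fix a scale, the discrete data of the collage, and the indices of the arrays involved. There are at most $(nH)^{CH}$ such choices. The remaining parameters are $(\alpha,\tau)\in\mathbb R^{H+1}$.

For a fixed test, a norm event is a sign condition on one polynomial of degree at most $2H$. The event $\Delta_t^0\ge\tau$ is the union of $\{\tau\le0\}$ and at most $2^dn^2k$ conditions, one for each cell, subspace and offset. Each condition says that a quadratic polynomial in $r+1$ variables is nonnegative somewhere. The coefficients of that quadratic are polynomials of degree at most $2H$ in $(\alpha,\tau)$.

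Apply the Tarski–Seidenberg theorem once, to the general quadratic in $r+1$ variables. It shows that each condition is determined by the signs of $O(1)$ polynomials of degree $O(H)$ in $(\alpha,\tau)$.

By Lemma A.3(a), all our events together cut out at most $(nHq)^{CH}$ subsets from any $2q$ tests. By Lemma A.3(b), the probability that (U) fails is at most
$$4J(nHq)^{CH}\exp(-\epsilon^4q/8).$$
This is at most $n^{-\kappa}$ when $q$ is at least a large constant times $HL/\epsilon^4$. Our choice of $q$ ensures this. ∎

From now on, fix tests for which (U) holds. All remaining probabilities refer to a fresh test, with the images and the dictionary held fixed. Put
$$K=\sqrt\omega/\epsilon,\qquad\theta=1/(2K^2),\qquad\Lambda_0=10K\sqrt{2J\omega}/\epsilon\le CL^{7/2}.$$
Since $\theta^{-1}=O(L^3)$, Lemma A.2 and our choice of $m_0$ give the following.

**(E)** On a fixed subspace of dimension at most $r+3$, the matrix $G_t$ preserves all squared norms within a factor $1\pm\theta$, except with probability $\epsilon^2/(2^dn^2k)$.

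We record two further facts. First, at scale $N$ there is only one cell. Its gain is always at least $1$, and is at most $4$ with probability $3/4$. By (E) and (U), for every short $v$,
$$\tfrac12\|v\|\le\|A_tv\|\le3\|v\|\quad\text{for at least }2q/3\text{ tests at scale }N. \tag{4}$$
Second, suppose $\rho>0$ and $\rho\ge\Lambda_0\|\eta\|_{-\kappa}$. The deleted entries of $\eta$ affect at most $\kappa\le\epsilon^2q/2$ tests. Hence
$$\#\Big\{t:\|\eta_t\|>\frac{\rho}{10K}\Big\}\le\kappa+\frac{100K^2Jq\omega\|\eta\|_{-\kappa}^2}{\rho^2}\le\epsilon^2q. \tag{5}$$

### 3.4. Votes measure the quality of a dictionary

Given $x$ and $\rho>0$, test $t$ *votes* for $\mathcal D$ if $\Delta_t\ge\rho^2/\epsilon$. Let $f(\mathcal D)$ be the fraction of the tests at scale $\ell$ that do so. The decoder can compute $f$. The quantity it would like to minimize is
$$\operatorname{err}(\mathcal D)^2=\ell^{-d}\sum_{i\in\Omega}\operatorname{dist}^2\big(P_i^\ell\xi,\ \mathcal P(\mathcal D)\cup\{P_i^\ell x\}\big).$$

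**Lemma 3.5.** *If $(\xi,x,\mathcal D)$ is short, $\|\xi-x\|\le\rho$ and $\Lambda_0\|\eta\|_{-\kappa}\le\rho$, then*
$$\Big|\frac{\rho^2}{\epsilon}f(\mathcal D)-\big(\|\xi-x\|^2-\operatorname{err}(\mathcal D)^2\big)\Big|\le C\epsilon\rho^2.$$

*Proof.* Property (U) holds for all thresholds, so we may work in units in which $\rho=1$. Put $e=\xi-x$ and
$$\gamma_i=\max\big\{0,\ \|P_i^\ell e\|^2-\operatorname{dist}^2(P_i^\ell\xi,\mathcal P(\mathcal D))\big\}.$$
Then $\bar\gamma:=\ell^{-d}\sum_i\gamma_i=\|e\|^2-\operatorname{err}(\mathcal D)^2$. Write $\gamma_B=\gamma_i$ for the cell with corner $i$. For every grid, $\sum_B\gamma_B\le1$, and the mean of this sum over the random grid is $\bar\gamma$.

*The mask.* Without noise and without $G_t$, the quantity (3) equals $\Delta^*_t=\max_Bw_B\gamma_B$. Let $|\tau-1/\epsilon|\le2$. Given the grid, the events $\{w_B\gamma_B\ge\tau\}$ are independent, with probabilities
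$$p_B\in[\gamma_B/\tau-1/Q,\ \gamma_B/\tau].$$
The probability of their union differs from $\sum_Bp_B$ by at most $\frac12(\sum_Bp_B)^2\le2\epsilon^2$. Also $n/Q=\epsilon^2$ and $|1/\tau-\epsilon|\le4\epsilon^2$. Averaging over the grid gives
$$\big|\Pr[\Delta_t^*\ge\tau]-\epsilon\bar\gamma\big|\le7\epsilon^2. \tag{6}$$

*The random projection.* Since $\mathbb E\|M_te\|^2\le\omega$, we have $\|M_te\|\le K$ except with probability $\epsilon^2$. Given the mask and the grid, $M_te$ and all the vectors $M_t(\xi-x')$ lie in a union of at most $2^dn^2k$ subspaces of dimension at most $r+3$. Each is the image under $M_t$ of the span of $e$, $x\mathbf 1_B$ and $r+1$ crops placed on $B$.

By (E), except with total probability $2\epsilon^2$,
$$\|A_te\|\le2K\qquad\text{and}\qquad|\Delta_t^0-\Delta_t^*|\le2\theta K^2=1.$$
Combining this with (6) and (U), both events $\{\Delta_t^0\ge1/\epsilon\pm1\}$ have frequency $\epsilon\bar\gamma+O(\epsilon^2)$. The event $\{\|A_te\|>2K\}$ has frequency at most $3\epsilon^2$.

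*The noise.* The two residual norms in (3) are $1$-Lipschitz functions of $b_t$. Without noise, both are at most $\|A_te\|$. If $\|A_te\|\le2K$ and $\|\eta_t\|\le1/(10K)$, it follows that
$$|\Delta_t-\Delta_t^0|\le2\|\eta_t\|(4K+\|\eta_t\|)\le1.$$
By (5), this covers all but a $4\epsilon^2$ fraction of the tests. Therefore $f(\mathcal D)=\epsilon\bar\gamma+O(\epsilon^2)$. ∎

### 3.5. Halving the error

A *pass* takes an image $x$ and a radius $\rho>0$. It builds a $2^j$-dictionary $\mathcal D_j$ for each $j=0,\dots,J$.

Once $\mathcal D_j$ is known, attach a finite list to each position $i$. The list contains $P_i^{2^j}x$. The set $\mathcal P(\mathcal D_j)$ is a finite union of subspaces, one for each member of $\mathcal D_j$ and each crop offset. For each of them, the list also contains an $(\epsilon\rho/\sqrt n)$-net of its intersection with the ball of radius $2\rho$ about $P_i^{2^j}x$. The net points are chosen inside the subspace.

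A *mosaic of level $j$* is an image that, for some grid of side $2^j$, agrees on every cell with a member of the list at that cell's corner. The pass proceeds as follows.

1. Let $\mathcal D_0$ consist of the line spanned by the unit impulse, so that $\mathcal P(\mathcal D_0)=\mathbb R$.
2. For $j=1,\dots,J$, call a subspace a *candidate* if it is spanned by at most $r+1$ patches of side $2^{j+1}$ taken from mosaics of level $j-1$. Form $\mathcal D_j$ by $k$ greedy steps, each adding a candidate that increases $f$ the most.
3. Return the mosaic $x^+$ of level $J$ that minimizes the median of $\|b_t-A_tx^+\|$ over the tests at scale $N$.

Each list has at most $n^C$ members. A patch of side $2^{j+1}$ meets at most $5^d$ cells of side $2^{j-1}$. So the candidates can be enumerated in $n^C$ operations, although there may be exponentially many mosaics. A mosaic of level $J$ has a single cell. Thus the whole pass takes $n^C$ operations.

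**Proposition 3.6.** *Assume (U). Let $\xi\in\mathcal S_{\kappa,r}$, $\|x-\xi\|\le\rho$ and $\Lambda_0\|\eta\|_{-\kappa}\le\rho$. Suppose $x$ has a collage of length $h\le H-h_0-h_1$. Then $\|x^+-\xi\|\le\rho/2$, and $x^+$ has a collage of length at most $h+h_1$.*

*Proof.* Each spanning array of a candidate consists of $O(1)$ pieces. Each piece is copied from $x$ or is a combination of at most $r+1$ shifted arrays of the preceding dictionary. So a candidate costs $O(1)$ instructions.

Consequently, $h_1$ instructions suffice for all of $\mathcal D_1,\dots,\mathcal D_J$, one further dictionary of at most $k$ candidates, one mosaic of level $J$, and two differences of images. Since $\xi$ costs at most $h_0$, every triple and every difference used below is short. This also proves the claim about the length.

Work in units in which $\rho=1$, and put $a_j=\operatorname{err}(\mathcal D_j)$. Then $a_0=0$ and $a_j\le1$.

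For $\ell=2^j$, the nearest point to $P_i^\ell\xi$ in $\mathcal P(\mathcal D_j)\cup\{P_i^\ell x\}$ is within $2$ of $P_i^\ell x$. It is therefore within $\epsilon/\sqrt n$ of a list member. The number $a_j^2$ is the average over grids of the total squared error of these nearest points on the cells. Choosing the best grid gives a mosaic $y_j$ of level $j$ with
$$\|y_j-\xi\|\le a_j+\epsilon. \tag{7}$$

For $j\ge1$, apply Lemma 3.2 with $y=y_{j-1}$ and $\ell=2^j$. It gives a dictionary $\mathcal D^*$ of at most $k_0$ candidates with
$$\operatorname{err}(\mathcal D^*)^2\le(1+C\epsilon)^2(a_{j-1}+\epsilon)^2\le a_{j-1}^2+C\epsilon .$$

A test votes for a dictionary exactly when it votes for one of its subspaces. Hence each greedy step closes at least a $1/k_0$ fraction of any remaining gap to $f(\mathcal D^*)$; this is the usual coverage argument [12]. It follows that
$$f(\mathcal D_j)\ge f(\mathcal D^*)-e^{-k/k_0}\ge f(\mathcal D^*)-\epsilon^2 .$$
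Applying Lemma 3.5 to both dictionaries gives $a_j^2\le a_{j-1}^2+C\epsilon$, where $C$ does not depend on $c$. Therefore $a_J^2\le CJ\epsilon\le Cc$.

Let $y$ be any mosaic of level $J$. By (4) and (5), more than half of the tests at scale $N$ satisfy
$$\tfrac12\|y-\xi\|-\epsilon\le\|b_t-A_ty\|\le3\|y-\xi\|+\epsilon .$$
The median satisfies the same bounds. Comparing $x^+$ with $y_J$ and using (7), we obtain $\|x^+-\xi\|\le6a_J+10\epsilon$. This is at most $1/2$ when $c$ is small. ∎

### 3.6. Proof of Theorem 2.3

Put $\mu=\sqrt{8J\omega}$, and note that $\Lambda_0\ge2\mu$. If $b=0$, the decoder returns $0$. Otherwise it starts from $x_0=0$ and $\rho_0=2\mu\|b\|$, and performs $R$ rounds.

A round consists of $T$ passes, and the radius is halved after each pass. Between rounds, the decoder applies Lemma 3.3 and multiplies the radius by $\Gamma$. This produces a sequence $(x_\nu,\rho_\nu)$. The output $\hat x_R$ is $x_{\hat\nu}$, where $\hat\nu$ is the largest index such that
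$$\|x_{\hat\nu}-x_\nu\|\le2\rho_\nu\qquad\text{for all }\nu<\hat\nu. \tag{8}$$
This is Lepski's selection rule [13].

Since $\Gamma2^{-T}\le1/2$, the last radius $\rho_{\rm end}$ is the smallest, and $\rho_{\rm end}\le2^{-R}\rho_0$.

Assume (U). Take any $\xi\in\mathcal S_{\kappa,r}$ and any $b$, and put $\eta=b-A\xi$. By (4), at least $q/2$ tests at scale $N$ contain no deleted entry of $\eta$ and satisfy $\|A_t\xi\|\ge\|\xi\|/2$. Restricting to their rows gives
$$\|\xi\|\le\mu\big(\|b\|+\|\eta\|_{-\kappa}\big)\le\max\{\rho_0,\ \Lambda_0\|\eta\|_{-\kappa}\}. \tag{9}$$
This settles the case $b=0$.

Otherwise, let $\sigma=\max\{\Lambda_0\|\eta\|_{-\kappa},\rho_{\rm end}\}$, and let $\nu^*$ be the first index with $\rho_{\nu^*}\le\sigma$. We claim that
$$\|x_\nu-\xi\|\le\rho_\nu\quad(\nu<\nu^*),\qquad\|x_{\nu^*}-\xi\|\le\sigma .$$
This follows by induction, starting from (9). Lemma 3.3 handles a compression step and resets the collage length to at most $h_0$. Proposition 3.6 handles a pass, because the radius exceeds $\Lambda_0\|\eta\|_{-\kappa}$ and the length is at most $h_0+(T-1)h_1=H-h_0-h_1$.

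For $\nu<\nu^*$ we now have $\|x_{\nu^*}-x_\nu\|\le\sigma+\rho_\nu\le2\rho_\nu$. So $\nu^*$ satisfies (8), and $\hat\nu\ge\nu^*$. Hence $\|x_{\hat\nu}-x_{\nu^*}\|\le2\sigma$ and $\|\hat x_R-\xi\|\le3\sigma$. This is (1) with $\Lambda=3\Lambda_0$.

It remains to bound the cost. The passes and compressions take $Rn^C$ operations. Checking (8) for all pairs would be quadratic in $R$, so we implement the rule with fewer comparisons. Keep only the indices at which the radius is smaller than all earlier radii; these include $0$ and $\nu^*$. Scan them in order. Stop just before the first one whose image is farther than $2\rho_\nu$ from that of its predecessor $\nu$, and return the last image reached.

By the inequalities above, this scan reaches $\nu^*$. Apart from $\rho_0$, each round contributes at most $T$ kept radii, and the radii of a round are at most half the corresponding radii of the preceding round. So the kept radii from $\nu^*$ onwards sum to $O(T\sigma)$. To avoid the factor $T$, round $\Gamma$ up to a power of two, which changes only constants. All radii are then $\rho_0$ times powers of two, so consecutive kept radii decrease by a factor of at least two. The returned image is within $4\sigma$ of $x_{\nu^*}$. This gives (1) with $\Lambda=5\Lambda_0$ in $Rn^C$ operations. ∎

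### 3.7. Proofs of Corollary 2.4 and Proposition 2.2

*Proof of Corollary 2.4.* Part (a) is (1) with $\|b-A\xi\|_{-\kappa}=0$. For (b), apply (1) to $\xi^\circ$ and use the triangle inequality.

For (c), let $x^*\in\mathcal R(W)$ be a solution. Run the decoder on the data $Ax^*$, apply (1) to both $x^*$ and $\xi$, and let $R\to\infty$. This gives
$$\|x^*-\xi\|\le\Lambda\|A(x^*-\xi)\|\le\Lambda(\delta+\|\eta\|).\qquad∎$$

*Proof of Proposition 2.2.* All $\ell$-patches that contain a given pixel are crops of a single $2\ell$-patch, so one line covers them.

(a) Use one such line for each nonzero pixel.

(b) Use one for the last sample of each phrase. A patch containing none of these samples lies inside a copied phrase, so it is a multiple of an earlier patch. Induction on the starting position finishes the proof.

(c) Use one line for the end of each interval. For each interval, add the solution space of its recurrence on $2\ell$ samples.

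(d) Every $\ell$-patch is a crop of a $2\ell$-patch with corner in $\ell\mathbb Z^d$. Only $O(s)$ of these aligned patches meet an active wavelet of scale at most $\ell$, and each of them gets its own line. The coarser terms sum to a combination of the $\ell\mathbb Z^d$-translates of one scaling sequence, whose support has side $O(\ell)$. So the remaining aligned patches lie in a single subspace of bounded dimension. ∎

## 4. Discussion

### 4.1. Relation to Existing Work

Minimum complexity pursuit [14] and its version for stationary processes [15] recover signals of unknown structure from few measurements, but they do not provide polynomial-time decoders. Efficient model-based and compression-based algorithms [16, 17] assume access to an exact or approximate projection onto the model. Guarantees for generative priors [18], PnP [1, 19, 21] and denoising-based message passing [20] take the network or denoiser as given. Blind compressed sensing [22] learns a constrained basis from measurements of many signals. For strings, the sketches of [23] estimate compressibility, and [24] reconstructs compressible strings from adaptive substring queries.

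We know of no earlier polynomial-time guarantee for $\mathcal S_{\kappa,r}$ that is uniform over images and noise and uses a number of measurements nearly linear in $\kappa$.

Several ingredients are borrowed.

- Scaling by reciprocals of uniform variables is precision sampling [8].
- Covering patches by a few windows at every scale follows string attractors and block trees [10, 11].
- Greedy covering combined with a bound on description length is the Occam method of [25].
- Lemma 3.3 plays the role of the pruning step in CoSaMP [26].
- Medians over blocks of measurements were used for robust compressed sensing in [27].

### 4.2. Dependence on the Sensing Matrix

Every pass reuses the same measurements, and every dictionary depends on them and on the noise. The proof never treats these objects as independent. It needs only that their descriptions are much shorter than the number of tests. Compression keeps this true for arbitrarily many rounds, which is why $m$ does not depend on the target accuracy.

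It also matters that each test has only polylogarithmically many rows. Repeating a complete scheme of about $\kappa$ measurements often enough for a union bound over the model would cost about $\kappa^2$ measurements.

### 4.3. Role of the Masks

The masks occasionally make one cell dominate a test, while keeping the average power bounded. Theorem 2.3 makes no claim for unmasked matrices, and there is reason to expect that they behave differently. By Proposition 2.2(b), vectorized rank-one tensors with three equal dimensions lie in $\mathcal S_{O(n^{1/3}),1}$. Low-degree evidence suggests that recovering such tensors efficiently from i.i.d. Gaussian measurements requires about $n^{1/2}$ of them [28].

### 4.4. Closing Remarks and Future Work

The logarithmic factors and the exponent in the running time are large, so the decoder is not practical as it stands. Both exponents grow with $r$. It remains open whether the dependence on $r$ can be made polynomial, whether $\Lambda$ can be made constant, and whether a standard PnP iteration with a self-guided denoiser achieves a comparable guarantee from these measurements.

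## Appendix A. Auxiliary Results

**Lemma A.1** (barycentric spanners; see [29]). *Let finitely many vectors $\phi_i$ span a space of dimension $r'$, and let $\lambda_i>0$. There is a set $I_0$ of $r'$ indices such that $\phi_i=\sum_{a\in I_0}c_{ia}\phi_a$ with $|c_{ia}|\le\lambda_i/\lambda_a$ for all $i$.*

*Proof.* Choose the $r'$ vectors $\phi_a/\lambda_a$ that span the largest volume, and apply Cramer's rule. ∎

**Lemma A.2.** *Let $G$ be drawn from one of the ensembles in Section 2, let $0<\theta,p\le1/2$, and suppose $m_0\ge C\theta^{-2}\log^2(n/p)$. For a fixed subspace of dimension at most $r+3$, with probability at least $1-p$, every $v$ in it satisfies $\big|\|Gv\|^2-\|v\|^2\big|\le\theta\|v\|^2$.*

*Proof.* By polarization on an orthonormal basis, it suffices to treat $O(1)$ fixed unit vectors with $\theta/C$ in place of $\theta$. For Gaussian and Rademacher matrices, this is the Johnson–Lindenstrauss inequality [30].

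For $SFD$ we follow [31]. By Hoeffding's inequality, the numbers $|(FDv)_a|^2$ are all at most $C\log(n/p)$, except with probability $p/C$. Their average is $1$. Chernoff's inequality for the mean of $m_0$ independent samples of them finishes the proof. ∎

**Lemma A.3.**

(a) (Warren's bound; see [32].) *A family of $p$ real polynomials of degree at most $D\ge1$ in $h$ variables realizes at most $(8eDp)^h$ sign vectors in $\{-,0,+\}^p$.*

(b) (Vapnik–Chervonenkis [33].) *Suppose a class of events cuts out at most $\Pi$ subsets from any $2q$ points, and $q\ge2/t^2$. Then, except with probability at most $4\Pi e^{-qt^2/8}$, the frequency of every event of the class in $q$ independent samples is within $t$ of its probability.*

Our classes are semialgebraic, so the measurability needed in (b) holds.
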